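# Collapse Without a Collective Soft Mode in Heterogeneous Networks of Bistable Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading eigenpair of the Jacobian is widely used to predict when and where a networked system will fail. We prove that the picture behind this practice breaks down for a broad class of networks of bistable nodes. We follow the largest equilibrium of cooperative Barzel–Barabási dynamics with saturating interactions over a compact range of positive couplings. The networks are sparse and random, with diverging mean degree and degree weights of positive continuous density. They may be built on any substrate graph whose degrees are comparable. At every coupling the spectral bulk reaches zero, so no outlier controls stability, and the slowest modes are localized on nodes of ordinary degree. Apart from spikes of vanishing total area, the collective linear susceptibility stays below a constant that is the same for all such substrates. On uncorrelated networks we also locate macroscopic collapses and compute the limiting susceptibility exactly. It diverges at a collapse if and only if the density of nodes at their own tipping threshold vanishes there.

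## I. Introduction

Whether the failure of a large system can be seen coming is usually treated as a question about its Jacobian. Following May [1], one asks when the rightmost eigenvalue reaches zero. Early warning signals rest on the same idea: a collective mode softens, and the fluctuations of averaged observables diverge [2]. A recent theory of such signals on networks works at fixed size and assumes one critical eigenvalue separated from the rest by a gap [3].

We study the Barzel–Barabási family [4]

$$
\frac{dx_i}{dt}=f(x_i)+\frac{\kappa}{d}\sum_{j=1}^N A_{ij}\,g(x_i)h(x_j), \tag{1}
$$

where $A$ is a symmetric adjacency matrix, $d$ is the scale of the mean degree and $\kappa$ is a control parameter. Meena *et al.* [5] related the Jacobians of such systems to node degrees. Dawn *et al.* [6] then argued by the cavity method that an outlier always decides stability. Its eigenvector would lie on the lowest-degree nodes, on the highest-degree nodes, or on the whole network. They proposed this classification as a basis for monitoring catastrophic failure.

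In the two nonlinear examples of [6], a node held at constant input has no hysteresis. Many networks of interest, however, consist of units that can tip individually. Mean-field theory and simulations show that these networks tip in stages, ordered by degree [7], and warning signals for the stages have been tested numerically [8]. This leaves open whether the Jacobian distinguishes the tipping of a few nodes from a macroscopic collapse.

Here we analyze the Jacobian at the exact largest equilibrium of (1), for cooperative, saturating interactions and $d\to\infty$ at any rate. Theorem 1 treats bistable nodes and degree weights of positive density. None of the three outlier scenarios occurs: the system is marginally stable throughout, and its collective susceptibility does not diverge in the limit. Theorem 2 shows that uncorrelated networks can nevertheless collapse in a single jump, and determines exactly which collapses come with a divergence.

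The closest precedent is in the physics of pinning. Building on Fisher's mean-field theory [9], Middleton and Fisher [10] found numerically that the soft modes of a charge-density wave are localized and that its linear response, which excludes jumps, need not diverge at depinning. See also [11]. Avalanche-driven jumps are well known in random-field magnets [12], and their statistics have been proposed as warning signals [13]. Our contribution is a proof of the bounded-response phenomenon that is uniform over network architectures and does not require solving for the equilibrium.

## II. Spectrum and Response of the Operating State

### A. Jacobian matrices along the largest equilibrium

Let $f,g,h$ be $C^2$ on $[x_-,x_+)$, where $x_+\le\infty$, with $g,h,h'>0$ and $f(x_-)>0$. The input needed to hold a node at $x$ is $r(x)=-f(x)/g(x)$. We assume that strongly driven nodes saturate: as $x\uparrow x_+$,

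$$
h,\ gh'\ \text{stay bounded},\qquad r\to\infty,\qquad \frac{r'}{rh'}\to\infty,\qquad \liminf gr'>0. \tag{2}
$$

We consider two kinds of node. A node is *monostable* if $r'>0$. It is *bistable* if $r'$ has exactly two zeros, both simple, and the local minimum value $s_c$ of $r$ is positive. A bistable node loses its upper state when its input falls below $s_c$.

We work with the outputs $y_i=h(x_i)\in[y_-,y_+)$, where $0<y_-<y_+<\infty$. Put $R=r\circ h^{-1}$, $B=A/d$ and $k=B\mathbf 1$, so that $k_i$ is the normalized degree. Products, functions and inequalities of vectors are entrywise. We write $\langle u\rangle=N^{-1}\sum_iu_i$ and $\langle u,v\rangle=\langle uv\rangle$. Equilibria solve

$$R(y)=s,\qquad s=\kappa By .$$

The highest output compatible with an input $s\ge0$ is

$$\varphi(s)=\max\{y:R(y)\le s\}=\varphi_0(s)+\Delta\,\mathbf 1[s\ge s_c].$$

Here $\Delta>0$ for bistable nodes, and the last term is absent for monostable ones. The function $\varphi_0$ is bounded and absolutely continuous, with $\varphi_0'=1/(R'\circ\varphi)$ away from $s_c$.

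The map $z\mapsto\varphi(\kappa Bz)$ is monotone on $[y_-,y_+]^N$. By Tarski's theorem it has a largest fixed point $y=y(\kappa)$, and

$$z\le\varphi(\kappa Bz)\quad\Longrightarrow\quad z\le y. \tag{3}$$

Thus $y$ is the largest equilibrium. It is nondecreasing in $\kappa$, and it is right-continuous because limits of equilibria are equilibria. Since the flow of (1) preserves order, this is the state followed from above when $\kappa$ is lowered slowly. From now on $y$ and $s$ refer to this state, and $\kappa$ ranges over a fixed interval $I=[\kappa_-,\kappa_+]\subset(0,\infty)$.

In output coordinates the Jacobian is

$$J=-\operatorname{diag}(m)\,H,\qquad H=\operatorname{diag}R'(y)-\kappa B,\qquad m_i=g(x_i)h'(x_i).$$

It is similar to a symmetric matrix, as observed in [6]. Define

$$Q(v)=\langle v,Hv\rangle,\qquad \chi_\epsilon=\langle k,(H+\epsilon)^{-1}k\rangle,\qquad \chi=\langle k,H^{-1}k\rangle,$$

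with $\chi=\infty$ when $H$ is singular. The *susceptibility* $\chi$ is the linear response of the degree-weighted mean output to a small extra input along every edge. The version $\chi_\epsilon$ cuts off the slowest relaxation.

### B. Networks and main result

Fix $\alpha\in(0,1]$. The *substrate* is any simple graph on $N$ nodes with degrees in $[\alpha D,D]$. It may be complete, modular or spatial. Give the nodes independent weights $w_i>0$ of mean one, with a continuous density $p$ on $(0,\infty)$. Keep each substrate edge $ij$ independently with probability $\min(1,w_iw_jd/D)$. The kept edges form $A$. Heavy-tailed weights are allowed.

All limits are along arbitrary sequences of substrates with $d\to\infty$ and $D/d\to\infty$. No growth of $d$ relative to $N$ is required. Random quantities converge in probability, and "whp" means with probability tending to one. Unless another dependence is indicated, positive constants $c,C$ depend only on $f,g,h,p,\alpha,I$.

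**Theorem 1.** *Let the nodes be bistable and let $p>0$ on $(0,\infty)$. There are constants $c,C,\epsilon_0$ such that, for each fixed $\epsilon\in(0,\epsilon_0)$, the following hold whp simultaneously for all $\kappa\in I$.*

*(a) The eigenvalues of $J$ are nonpositive, and the fraction lying in $[-\epsilon,0]$ is between $c\epsilon^2$ and $C\epsilon^2$.*

*(b) Every eigenvector $v$ with eigenvalue in $[-\epsilon,0]$ and $\langle v^2\rangle=1$ satisfies*

$$\langle|v|\rangle^2\le C\epsilon,\qquad \big\langle v^2\,\mathbf 1[k\notin[1/L,L]]\big\rangle\le C/L\quad\text{for all }L\ge1 .$$

*(c) $\chi_\epsilon\le C$.*

*Moreover, without any cutoff,*

*(d) $\displaystyle\int_I(\chi-C)_+\,d\kappa\to0$.*

By (a), the leading eigenvalue tends to zero at every $\kappa$ and is attached to the bulk. By (b), its eigenvector is concentrated on $o(N)$ nodes. Indeed, $\langle|v|\rangle$ bounds both the fraction of nodes with $|v_i|>1$ and the squared mass on the remaining nodes. The second bound in (b) excludes concentration on anomalously low or high degrees.

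A pointwise bound on $\chi$ is impossible, because $H$ is singular at every jump of $y$. Part (d) says that these spikes have vanishing total area.

### C. Two properties of the equilibrium

The first property holds on every graph. Introduce the nondecreasing envelope $\underline R(u)=\min_{u'\ge u}R(u')$ and the energy

$$\mathcal E(z)=\langle V(z)\rangle-\frac\kappa2\langle z,Bz\rangle,\qquad V(u)=\int_{y_-}^u\underline R ,$$

on $[y_-,y_+]^N$, allowing $V(y_+)=\infty$. Note that $\underline R(u)\le\sigma$ exactly when $u\le\varphi(\sigma)$. The next lemma is a finite-dimensional form of the one-sided minimality familiar from Perron's method.

**Lemma 1.** *Every local minimizer of $\mathcal E$ lies below $y$, and $y$ minimizes $\mathcal E$ on $\{z\ge y\}$. Consequently $H$ is positive semidefinite.*

*Proof.* Suppose $z_i>y_-$ and a slight decrease of $z_i$ does not lower $\mathcal E$. Then $z_i<y_+$, since $\underline R\to\infty$, and $\underline R(z_i)\le\kappa(Bz)_i$. Hence $z_i\le\varphi(\kappa Bz)_i$. This inequality is trivial if $z_i=y_-$, so (3) gives the first claim.

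For a minimizer on $\{z\ge y\}$, the same argument covers the coordinates with $z_i>y_i$. The others satisfy $z_i=\varphi(\kappa By)_i\le\varphi(\kappa Bz)_i$. Thus $z=y$. Explicitly, whenever $\delta\ge0$ and $y+\delta<y_+$,

$$\Big\langle\int_0^{\delta}\big(\underline R(y+u)-s\big)\,du\Big\rangle\ \ge\ \frac\kappa2\langle\delta,B\delta\rangle . \tag{4}$$

Since $\underline R\le R$ and $R(y)=s$, expanding for small $\delta$ gives $Q(v)\ge0$ for $v\ge0$. Finally, $Q(v)\ge Q(|v|)$ for every $v$. ∎

The second property is self-averaging. Let $P$ be the substrate adjacency matrix divided by $D$, and let $W=\operatorname{diag}(w)$. Put $t_-=\alpha\kappa_-y_-$ and $t_+=\kappa_+y_+$, so that $t_-k\le s\le t_+k$.

For a path $u:I\to\mathbb R^N$ set $\|u\|_*=\langle\sup_\kappa|u(\kappa)|\rangle$, and write $u\approx u'$ if $\|u-u'\|_*\to0$. A vector $e\ge0$ that does not depend on $\kappa$ is *negligible* if $\langle e\rangle\to0$.

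**Lemma 2.** *For either kind of node:*

*(i) $\sup_z\|Bz-WPWz\|_*\to0$, where $z$ ranges over all nondecreasing paths in $[0,1]^N$.*

*(ii) $k\approx WP\mathbf 1$. In particular, for each $\gamma>0$ there is $L$ with $\langle k\mathbf 1[k>L]\rangle\le\gamma$ whp.*

*(iii) There is a nondecreasing path $t$ in $[t_-,t_+]^N$ with $s\approx Wt$ such that, for every bounded nondecreasing function $\psi$,*

$$B\psi(s)\approx WP\,\Psi(t),\qquad\text{where }\ \Psi(u)=\int_0^\infty w\,\psi(wu)\,p(w)\,dw .$$

The proof is in Appendix A. For the rest of this section we adopt the hypotheses of Theorem 1.

Let $U\subset[s_c/2,2s_c]$ be a fixed interval of length $\tau>0$. Its indicator is a difference of two nondecreasing functions, and the corresponding $\Psi$ lies between $c\tau$ and $C\tau$ on $[t_-,t_+]$. Hence, for a negligible $e$ and whp for all $\kappa$,

$$c\tau k-e\le B\mathbf 1_U(s)\le C\tau k+e,\qquad c\tau\le\langle\mathbf 1_U(s)\rangle\le C\tau . \tag{5}$$

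The second pair of bounds follows by averaging the first, since $c\le k_i\le C$ whenever $s_i\in U$.

### D. Bulk

*Proof of Theorem 1(a).* Nonpositivity follows from Lemma 1.

The diagonal entry $J_{ii}=-g(x_i)r'(x_i)$ is a function of $s_i$. Its modulus is of order $\sqrt{s_i-s_c}$ just above $s_c$. It is bounded away from zero elsewhere, using (2) for large inputs. For small $\epsilon$, the inputs with $|J_{ii}|\le\epsilon$ therefore include $[s_c,s_c+c\epsilon^2]$ and are contained in $[s_c,s_c+C\epsilon^2]$. By (5), the fraction of such nodes is of order $\epsilon^2$.

The symmetrized Jacobian has the same diagonal, and its off-diagonal entries are $\kappa\sqrt{m_im_j}B_{ij}$. Their squares sum to at most $CN\langle k\rangle/d=o(N)$. By the Hoffman–Wielandt inequality [14], this also bounds the sum of squared differences between the ordered eigenvalues and the ordered diagonal entries. Comparing with the diagonal counts at $\epsilon/2$ and $2\epsilon$ proves (a). ∎

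### E. Slow modes

The central estimate says that a perturbation spread over many nodes cannot be soft.

**Proposition 1.** *There is a constant $C$ such that, for every fixed $\epsilon\in(0,1)$, whp*

$$\big\langle(1+k)|v|\big\rangle^2\le C\big(Q(v)+\epsilon\langle v^2\rangle\big)\qquad\text{for all }v\in\mathbb R^N,\ \kappa\in I. \tag{6}$$

The idea is that nodes just below threshold can be restored at very little cost in $\mathcal E$. Restoring them while moving along an extended soft mode would lower the energy, contradicting (4).

*Proof.* By (2), $R'(y)\ge(\kappa_++1)k-C$. Also $\langle v,Bv\rangle\le\langle kv^2\rangle$. Therefore

$$\big\langle(k+R'(y))v^2\big\rangle\le C\big(Q(v)+\langle v^2\rangle\big). \tag{7}$$

*Bounded vectors.* Fix $L\ge1$. We claim that whp

$$\langle k\zeta\rangle\le C\big(1+Q(\zeta)\big) \tag{8}$$

for all $\kappa$ and all $0\le\zeta\le L$ supported on $\{k\le L\}$, with $C$ independent of $L$.

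Choose $\tau>0$ small, with $\tau L\le\Delta/2$. Let $S=\{i:s_c-\tau\le s_i<s_c\}$, and use

$$\delta=\tau\zeta\,\mathbf 1_{S^c}+\Delta\mathbf 1_S$$

in (4). For $i\in S$ we have $y_i+\Delta\le\varphi(s_c)$. Thus $\underline R\le s_c$ over the range of integration, and node $i$ contributes at most $\Delta\tau$. Any other node contributes at most $\frac12\tau^2R'(y_i)\zeta_i^2+C_L\tau^3$, because inputs on the support of $\zeta$ are at most $t_+L$.

On the right side of (4), use $\delta\ge\tau\zeta+\frac\Delta2\mathbf 1_S$. Since $R'(y)\ge0$, we obtain

$$\tau^2Q(\zeta)+2C_L\tau^3+2\Delta\tau\langle\mathbf 1_S\rangle\ \ge\ \kappa\Delta\tau\langle\zeta,B\mathbf 1_S\rangle .$$

Inserting (5) and dividing by $\tau^2$ gives

$$c\langle k\zeta\rangle\le Q(\zeta)+C+2C_L\tau+CL\langle e\rangle/\tau .$$

Fix $\tau$ with $C_L\tau\le1$. The last term tends to zero, which proves (8).

*Truncation.* Since $Q(|v|)\le Q(v)$ and (6) is homogeneous, we may assume $v\ge0$ and $Q(v)+\epsilon\langle v^2\rangle\le1$. By (7), for every $n$,

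$$\sum_{j=1}^n2^j\big\langle kv\,\mathbf 1[v>2^j]\big\rangle\le2\langle kv^2\rangle\le C/\epsilon .$$

Fix $n\ge C/\epsilon$. Then some level $\ell\in[2,2^n]$ satisfies $\ell\langle kv\mathbf 1[v>\ell]\rangle\le1$. By Lemma 2(ii), we can fix $L\ge2^n$ with $4^n\langle k\mathbf 1[k>L]\rangle\le1$ whp.

Put $\zeta=v\mathbf 1[v\le\ell,\ k\le L]$ and $\xi=v-\zeta$, so that $\ell\langle k\xi\rangle\le2$. The supports of $\zeta$ and $\xi$ are disjoint, and hence

$$Q(\zeta)=Q(v)-Q(\xi)+2\kappa\langle\zeta,B\xi\rangle\le1+2\kappa\ell\langle k\xi\rangle\le1+4\kappa_+ .$$

Now (8) gives $\langle kv\rangle\le C$, with $C$ independent of $\epsilon$.

*Low degrees.* Let $u=\mathbf 1[k\le k_0]$, where $k_0=s_c/(2t_+)$. On its support $s\le s_c/2$, so $c\le R'(y)\le C$. For $v\ge0$, the Cauchy–Schwarz inequality for $Q$ gives

$$c\langle uv\rangle\le\langle u,Hv\rangle+\kappa\langle u,Bv\rangle\le CQ(v)^{1/2}+\kappa\langle kv\rangle .$$

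The other nodes contribute at most $\langle kv\rangle/k_0$ to $\langle v\rangle$. Thus

$$\langle v\rangle^2\le C\big(Q(v)+\langle kv\rangle^2\big)\qquad(v\ge0), \tag{9}$$

which completes the proof. ∎

*Proof of Theorem 1(b) and (c).* Taking $v=(H+\epsilon)^{-1}k$ in (6) gives $\chi_\epsilon^2\le C\chi_\epsilon$, which is (c).

For (b), the eigenvalue equation is $Hv=|\lambda|v/m$. Assumption (2) gives $1/m\le C(1+R'(y))$. By (7), $Q(v)\le C\epsilon(1+Q(v))$, so $Q(v)\le C\epsilon$ if $\epsilon_0$ is small. The first bound now follows from (6).

By (7) again, $\langle kv^2\rangle\le C$, so the squared mass on $\{k>L\}$ is at most $C/L$. If $k_i\le k_0$, then $R'(y_i)-|\lambda|/m_i\ge c$. Therefore $|v_i|\le C(B|v|)_i$, and so $v_i^2\le Ck_i(Bv^2)_i$. For $L\ge1/k_0$, averaging bounds the squared mass on $\{k<1/L\}$ by $C\langle kv^2\rangle/L$. Smaller $L$ are covered by enlarging $C$. ∎

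Part (d) requires control of the very slowest modes as $\kappa$ varies. It is proved in Appendix B.

## III. Applications

### A. Fluctuations as warning signals

Under the hypotheses of Theorem 1, drive the linearized outputs by independent white noises of intensity at most $\sigma^2m_i$. This includes additive noise in (1) whenever $h'/g$ is bounded.

When $H$ is invertible and the intensities equal $\sigma^2m_i$, the Lyapunov equation gives the stationary covariance $\frac12\sigma^2H^{-1}$. Smaller intensities give a smaller covariance in the sense of quadratic forms. The entries of $H^{-1}$ are nonnegative, since $H$ is positive definite with nonpositive off-diagonal entries.

It follows that the mean variance of a node, and $N$ times the variance of the mean output, are both at most

$$\tfrac12\sigma^2\langle\mathbf 1,H^{-1}\mathbf 1\rangle\le C\sigma^2(1+\chi).$$

The last inequality is (9) with $v=H^{-1}\mathbf 1$, together with $\langle kv\rangle^2\le\chi Q(v)$. By Theorem 1(d), both indicators stay bounded across $I$, up to spikes of vanishing total area.

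### B. Uncorrelated networks

Take the complete graph as substrate, with $D=N-1$, which gives a Chung–Lu network. Nodes may now be of either kind, and $p$ may vanish. Define

$$\Phi(t)=\mathbb E[w\varphi(wt)],\qquad \Lambda(t)=\mathbb E[w^2\varphi_0'(wt)],\qquad \Gamma(t)=\frac{\Delta s_c^2}{t^3}\,p\Big(\frac{s_c}t\Big),$$

with $\Gamma=0$ for monostable nodes.

The function $\Lambda$ is finite, positive and continuous. For inputs near $s_c$, this follows by changing variables to $s=wt$ and using the integrability of $\varphi_0'$. Elsewhere $s\varphi_0'(s)$ is bounded, and dominated convergence applies. Differentiating the continuous and jump parts of $\Phi$ separately gives

$$\Phi'=\Lambda+\Gamma . \tag{10}$$

Here $\Lambda$ comes from smooth adjustment and $\Gamma$ from nodes that tip.

Let $\theta(\kappa)$ be the largest root of $t=\kappa\Phi(t)$. This is the degree-based mean-field equation, as in [7], and $\theta$ is nondecreasing and right-continuous. Put $\mathcal K(t)=t/\Phi(t)$. We call $\kappa_c$ a *catastrophe* if, for some $t_0>0$,

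$$\kappa_c=\min_{t\ge t_0}\mathcal K(t)<\mathcal K(t_0).$$

Catastrophes exist exactly when $\mathcal K$ fails to be nondecreasing.

**Theorem 2.** *On the complete substrate, for either kind of node and any continuous weight density of mean one:*

*(a) $\langle s\rangle\to\theta(\kappa)$ at every continuity point $\kappa\in I$ of $\theta$.*

*(b) If $\kappa_c$ is a catastrophe in the interior of $I$, there are $\gamma>0$ and random $\kappa_N\to\kappa_c$ such that, whp, $\langle s\rangle$ jumps by at least $\gamma$ at $\kappa_N$ and $J(\kappa_N)$ is singular.*

*(c) $\int_I\min(1,|\chi-\chi_\infty|)\,d\kappa\to0$, where*

$$\chi_\infty(\kappa)=\frac{\Lambda(\theta(\kappa))}{1-\kappa\Lambda(\theta(\kappa))}.$$

*At a catastrophe, with $\theta_c=\theta(\kappa_c)$,*

$$\lim_{\kappa\downarrow\kappa_c}\chi_\infty(\kappa)=\frac{\Lambda(\theta_c)}{\kappa_c\Gamma(\theta_c)}. \tag{11}$$

*This limit is infinite if and only if $\Gamma(\theta_c)=0$.*

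The proof is in Appendix C. The Jacobian sees only $\kappa\Lambda$, whereas collapse occurs when $\kappa(\Lambda+\Gamma)=1$. If $p>0$ everywhere, the criterion depends on the node alone: $\chi_\infty$ diverges at every catastrophe of monostable nodes and at no catastrophe of bistable nodes.

In the bistable case with $p>0$, Theorem 1(b) applies at $\kappa_N$ itself. The macroscopic collapse therefore starts from a null vector concentrated on $o(N)$ nodes of ordinary degree.

### C. Regulatory network with self-activation

Both cases occur within one model. Let

$$h(x)=\frac{x^2}{1+x^2},\qquad f(x)=b-x+a\,h(x),\qquad g=1$$

on $[b/2,\infty)$, with $0\le a<2$ and a small basal rate $b>0$. Condition (2) holds.

The function $h'$ is unimodal with maximum $3\sqrt3/8$, and $r(x)\ge(1-a/2)x-b$. Put $a_*=8/(3\sqrt3)$. The node is monostable for $a<a_*$. It is bistable for $a_*<a<2$ when $b$ is small enough.

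Suppose $p>0$ and $\mathbb Ew^2<\infty$. The bound on $r$ gives $\varphi(s)\le\min\{1,C_a(s+b)^2\}$. By dominated convergence, $\Phi(b)/b\to0$ as $b\downarrow0$, so $\mathcal K(b)\to\infty$. Meanwhile $r(x)\le x$ gives $\mathcal K(1)\le1/\mathbb E[wh(w)]$.

Thus the uncorrelated network has a catastrophe for all small $b$, on either side of $a_*$. Self-activation above $a_*$ leaves the collapse in place and removes the divergence that would announce it.

## IV. Conclusion

For the networks of bistable nodes covered by Theorem 1, instability has an origin outside the three scenarios of [6]. Nodes of ordinary degree are always close to tipping. They hold the spectral edge at zero, and the nodes that have just tipped rule out a collective soft mode. On uncorrelated networks, the term that the Jacobian misses is exactly $\Gamma$. This supports monitoring discrete tipping events as well as small fluctuations.

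The results exclude a divergence of the limiting susceptibility, but they allow a finite rise. By (11), that rise is large when few nodes are near threshold. The proofs also use symmetry, cooperativity and a diverging mean degree. We have not treated directed interactions or bounded mean degree.

## Appendix A: Self-averaging

We prove Lemma 2. The strategy of covering all possible local fields by $e^{o(N)}$ configurations comes from [15,16], and the sampling step is Maurey's empirical method. The additional issue here is uniformity along monotone paths.

We use two standard inequalities [17].

- The expected maximum of $n$ sums of independent fair signs, each with squared coefficients totalling at most $\sigma^2$, is at most $\sqrt{2\sigma^2\log n}$.
- Suppose a function of $N$ independent variables changes by at most $1/N$ when one variable changes. Then it exceeds its mean by $\gamma$ with probability at most $e^{-2\gamma^2N}$.

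*Part (i).* Let $\bar A=\mathbb E[A\mid w]$. For independent weights $w,w'$,

$$N^{-1}\sum_{ij}\mathbb E\big|\bar A_{ij}/d-w_iP_{ij}w_j\big|\le\mathbb E\big[ww';\,ww'>D/d\big]\to0 .$$

It remains to treat $A-\bar A$. For arbitrary times $\kappa_i$, write $z_j(\kappa_i)=\int_0^1\mathbf 1[z_j(\kappa_i)>u]\,du$. This gives

$$N\sup_z\|(A-\bar A)z\|_*\le\max_{\sigma,T}\sum_{ij}\sigma_iT_{ij}(A-\bar A)_{ij},$$

where $\sigma\in\{\pm1\}^N$ and $T$ ranges over 0–1 matrices whose rows are nested as sets.

Replacing $\bar A$ by a conditionally independent copy $A'$ of $A$ can only increase the expected maximum. Condition on the graph $|A-A'|$, with degrees $n_i$ and mean degree $\bar n$. The entries of $A-A'$ on its edges are then independent fair signs.

Split each node into a row vertex and a column vertex. Orient each edge from column $j$ to row $i$ if $T_{ij}=1$, and the other way otherwise. Nestedness makes this orientation acyclic. An acyclic orientation is determined by its out-degrees, since two distinct orientations with equal out-degrees differ on a directed cycle.

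There are therefore at most $2^N\prod_i(1+n_i)^2\le[2(1+\bar n)^2]^N$ distinct sums. Each has squared coefficients totalling at most $2N\bar n$, so the conditional expected maximum is at most $CN(1+\bar n)^{2/3}$. Since $\mathbb E\bar n\le2d$, Jensen's inequality and division by $Nd$ prove (i).

*Part (ii).* The law of large numbers gives $\mathbb E\langle|Pw-P\mathbf 1|\rangle\to0$. Since $w_i$ is independent of $(Pw)_i$, we also have $W|Pw-P\mathbf 1|\approx0$. Now apply (i) to $z=\mathbf 1$. The tail bound follows from the integrability of $w$. We will also use its consequence that $Bu\approx0$ and $Wu\approx0$ whenever $u$ is uniformly bounded and $u\approx0$.

*Part (iii).* Let $[\cdot]$ denote entrywise projection onto $[t_-,t_+]$, and put $t=[\kappa PWy]$. This path is nondecreasing, and $|t-\kappa PWy|\le t_+|Pw-P\mathbf 1|$. Hence $s\approx Wt$ by (i).

Let $F(w,u)\in[0,1]$ be nondecreasing and uniformly Lipschitz in $u$. Put $\bar F(u)=\mathbb EF(w,u)$ and

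$$Z(t)=\big\|P\big(F(w,t)-\bar F(t)\big)\big\|_* .$$

We claim that $Z(t)\to0$. The functional $Z$ is Lipschitz for $\|\cdot\|_*$. Discarding weights above $M$ in the definition of $t$ changes it by at most $t_+\langle w\mathbf 1[w>M]\rangle$ in this norm. It therefore suffices to prove, for each fixed $K$,

$$\sup_zZ([KPz])\to0, \tag{A1}$$

where $z$ is nondecreasing in $[0,1]^N$. We may restrict to paths with finitely many values.

We need a simple maximal bound. Let $X_1\le\dots\le X_n$ have means in $[0,1]$ and variances at most $\gamma^4\le1$. Then

$$\mathbb E\max_j|X_j-\mathbb EX_j|\le5\gamma . \tag{A2}$$

To see this, divide the indices into at most $1+1/\gamma$ consecutive blocks on which the mean varies by at most $\gamma$. The maximum is at most $\gamma$ plus the sum of the absolute deviations at the block endpoints.

Given $z$, take independent $U_l$ uniform on $[0,\sqrt D]$ and put $z_l'=\sqrt D\,\mathbf 1[U_l\le z_l]$. Each $(Pz')_j$ has mean $(Pz)_j$ and variance at most $D^{-1/2}$. Let $S=\{l:U_l\le1\}$. By (A2) and Markov's inequality, some realization has

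$$\|Pz'-Pz\|_*\le15D^{-1/8},\qquad |S|\le3N/\sqrt D .$$

The values of $z'$ have the form $\sqrt D\,\mathbf 1_E$, where $E$ is an initial segment of some linear order on $S$. So it suffices to bound $Z$ on the paths that run through all initial segments of an ordered set $S$ of this size.

The contribution of node $i$ to $Z$ depends only on the order of the sampled nodes reached from $i$ by a two-step substrate walk. Thus $Z$ depends only on $S$ and on an acyclic orientation of a graph on $S$ of degree at most $D^4$. Counting by out-degrees as before, the number of choices is at most

$$\sum_{j\le3N/\sqrt D}\binom Nj(1+D^4)^j=e^{o(N)} .$$

For each fixed choice, (A2) gives $\mathbb EZ\le5D^{-1/4}$, and changing one weight changes $Z$ by at most $1/N$. Concentration and a union bound prove (A1).

Now let $\psi\ge0$ be bounded, nondecreasing and Lipschitz. By (i) and (ii),

$$B\psi(s)\approx B\psi(wt)\approx WP\big(w\psi(wt)\big).$$

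Apply the claim to a multiple of $F(w,u)=w\mathbf 1[w\le M]\psi(wu)$. The truncation errors have expected norm at most $2\|\psi\|_\infty\mathbb E[w;w>M]$. Letting $M\to\infty$ proves (iii) for this $\psi$.

A general bounded nondecreasing $\psi$ can be made nonnegative by adding a constant, and extended by $\psi(0)$ to negative arguments. It then lies between its backward and forward moving averages, which are Lipschitz. Because $w$ has a density, $\Psi$ is continuous, and the transforms of these averages converge to it as the window shrinks. Monotonicity makes the convergence uniform on $[t_-,t_+]$. This proves (iii). ∎

## Appendix B: Stationary susceptibility

*Differentiating the equilibrium.* This paragraph applies to either kind of node. Dots denote derivatives in $\kappa$, which exist almost everywhere by monotonicity. At such points,

$$H\dot y=By,\qquad \dot s=By+\kappa B\dot y .$$

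If $H$ were singular, it would have a null vector $u\ge0$, because $0\le Q(|u|)\le Q(u)$. Then $\langle u,By\rangle=0$, so $u$ would be supported on isolated nodes. This is impossible, since $H_{ii}=R'(\varphi(0))>0$ there. Hence $H$ is positive definite, and $(H+\epsilon)^{-1}$ is entrywise nonnegative and nonincreasing in $\epsilon\ge0$. As $By\ge y_-k$, the vector $v=H^{-1}k$ satisfies

$$v=\varphi_0'(s)(k+\kappa Bv),\qquad 0\le y_-v\le\dot y,\qquad y_-(k+\kappa Bv)\le\dot s . \tag{B1}$$

Also, the image of the measure $\dot s_i\,d\kappa$ under the monotone map $s_i$ is dominated by Lebesgue measure. Thus, for every $\eta\ge0$,

$$\int_I\eta(s_i)\,\dot s_i\,d\kappa\le\int_0^\infty\eta . \tag{B2}$$

*Proof of Theorem 1(d).* Let $\epsilon\to0$ slowly enough that (c) still holds whp. It suffices to show that $\int_I(\chi-\chi_\epsilon)\,d\kappa\to0$. Put

$$v_\epsilon=(H+\epsilon)^{-1}k,\qquad \eta_\epsilon=\frac{\varphi_0'}{1+\epsilon\varphi_0'},\qquad u=y_-\kappa B(v-v_\epsilon).$$

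Then $\langle u\rangle=y_-\kappa(\chi-\chi_\epsilon)$ and $v_\epsilon=\eta_\epsilon(s)(k+\kappa Bv_\epsilon)$. Subtracting this from (B1) gives

$$0\le u\le\dot s,\qquad u\le\kappa B\big(\varphi_0'(s)u+(\varphi_0'-\eta_\epsilon)(s)\,\dot s\big). \tag{B3}$$

By dominated convergence, $\gamma_\epsilon=\int_0^\infty(\varphi_0'-\eta_\epsilon)\to0$.

For $\kappa_1<\kappa_2$ in $I$, write $z|_1^2=z(\kappa_2)-z(\kappa_1)$. On $[t_-,t_+]$, $\Lambda$ is bounded and $\Gamma\ge c$. By (10), $\Lambda\le\rho\Phi'$ there for some constant $\rho<1$. Lemma 2(iii), applied to $\varphi_0$ and to $\varphi$, therefore gives one negligible $e$ such that

$$B\varphi_0(s)\big|_1^2\le\rho\,By\big|_1^2+e\qquad\text{for all }\kappa_1<\kappa_2 . \tag{B4}$$

In words, a fixed fraction of every change in a node's surroundings comes from neighbours that tip.

We show by induction that there are negligible $e_n$ with

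$$\int_{\kappa_1}^{\kappa_2}u\,d\kappa\le\rho^n\,s\big|_1^2+e_n\qquad\text{for all }\kappa_1<\kappa_2 . \tag{B5}$$

For $n=0$ take $e_0=0$. Assume (B5), and let $\nu$ be the image under $s_i$ of the measure $u_i\,d\kappa$ on $(\kappa_1,\kappa_2)$. It is dominated by Lebesgue measure. Preimages of intervals are intervals, so every interval $U$ satisfies

$$\nu(U)\le\rho^n\big|U\cap[s_i(\kappa_1),s_i(\kappa_2)]\big|+(e_n)_i .$$

Approximate $\varphi_0'$ within $\gamma$ in $L^1(0,\infty)$ by a nonnegative step function, whose coefficients sum to $C_\gamma$. Integrating against $\nu$ gives

$$\int_{\kappa_1}^{\kappa_2}\varphi_0'(s)\,u\,d\kappa\le\rho^n\varphi_0(s)\big|_1^2+\omega(e_n),\qquad \omega(x)=\inf_{\gamma>0}(2\gamma+C_\gamma x).$$

We have $\omega(0+)=0$, and $\omega$ is bounded because the zero step function serves for large $\gamma$. Hence $B\omega(e_n)$ is negligible.

Integrate (B3), using (B2), (B4) and $\kappa_2\,By|_1^2\le s|_1^2$. This proves (B5) for $n+1$, with

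$$e_{n+1}=\kappa_+\big(e+B\omega(e_n)+\gamma_\epsilon k\big).$$

Averaging (B5) over nodes yields $\int_I\langle u\rangle\,d\kappa\le C\rho^n+o(1)$ for every fixed $n$. Letting $n\to\infty$ completes the proof. ∎

## Appendix C: Uncorrelated networks

We prove Theorem 2. On the complete substrate, Lemma 2 and $\langle w^2\rangle/N\to0$ give

$$k\approx w,\qquad Bz\approx\langle kz\rangle\,k, \tag{C1}$$

uniformly over nondecreasing paths $z$ with a common bound.

Put $\theta_N=\langle s\rangle=\kappa\langle ky\rangle$. Then $s\approx\theta_Nw$, so the path in Lemma 2(iii) satisfies $t\approx\theta_N\mathbf 1$. Applying that lemma with $\psi=\varphi$ and averaging gives

$$\sup_{\kappa\in I}|\theta_N-\kappa\Phi(\theta_N)|\to0 . \tag{C2}$$

*Part (a).* By (C2), $\theta_N(\kappa)\le\theta(\kappa)+o(1)$. For the lower bound we show that

$$\kappa\Phi(t_1)>t_1\quad\Longrightarrow\quad\theta_N(\kappa)>t_1\ \text{ whp}. \tag{C3}$$

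Let $z^0=\varphi(t_1k)$. Then $\langle kz^0\rangle\to\Phi(t_1)$, so whp $z^0$ belongs to $\mathcal H=\{z:\kappa\langle kz\rangle\ge t_1\}$. Moreover, $z^0$ minimizes $\langle V(z)-t_1kz\rangle$. By (C1), uniformly over $z$ with $\kappa\langle kz\rangle=t_1$,

$$\mathcal E(z)-\mathcal E(z^0)\ge\frac\kappa2\Big(\Phi(t_1)-\frac{t_1}\kappa\Big)^2-o(1).$$

So whp a minimizer of $\mathcal E$ on $\mathcal H$ satisfies the constraint strictly. It is then a local minimizer, and it lies below $y$ by Lemma 1. This proves (C3). Taking $t_1=\theta(\kappa')$ and letting $\kappa'\uparrow\kappa$ proves (a).

*Part (b).* Choose a small $\gamma>0$ with $\mathcal K>\kappa_c+2\gamma$ on $[t_0-\gamma,t_0+\gamma]$. By (C2), whp $\theta_N$ avoids this interval for all $\kappa\le\kappa_c+\gamma$.

For every small $\gamma'>0$, (C2) gives $\theta_N(\kappa_c-\gamma')<t_0$ whp, and (C3) gives $\theta_N(\kappa_c+\gamma')>\theta_c>t_0$ whp. The monotone function $\theta_N$ therefore jumps across the interval at a single point $\kappa_N\to\kappa_c$.

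If $H(\kappa_N)$ were invertible, the implicit function theorem would continue $y(\kappa_N)$ continuously to equilibria at smaller $\kappa$. These lie below the largest equilibrium, which contradicts the jump.

*Part (c).* Choose a compactly supported Lipschitz function $\eta$ on $[0,\infty)$ with $0\le\eta\le\varphi_0'$ and $\int(\varphi_0'-\eta)\le\gamma$. Put $q=k\eta(s)$ and $\Lambda_N=\langle kq\rangle$.

Since $s\ge t_-k$, the path $q$ vanishes on nodes with sufficiently large $k$. It is thus a difference of two bounded nondecreasing paths. By (C1), $|Bq-\Lambda_Nk|\le e$ for a negligible $e$. From (B1),

$$\chi=\Lambda_N+\kappa\langle Bq,v\rangle+\big\langle k(\varphi_0'-\eta)(s),\,k+\kappa Bv\big\rangle .$$

By (B1) and (B2), the last term has integral at most $\gamma\langle k\rangle/y_-$. Also $\int_I\langle ev\rangle\,d\kappa\le\langle e\rangle y_+/y_-$. Hence

$$\int_I\big|(1-\kappa\Lambda_N)\chi-\Lambda_N\big|\,d\kappa\le C\gamma+o(1). \tag{C4}$$

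By (a), for almost every $\kappa$,

$$\Lambda_N\to\mathbb E\big[w^2\eta(w\theta(\kappa))\big]\le\Lambda(\theta(\kappa)).$$

Since $\theta$ is the largest root, $\kappa\Phi'(\theta)\le1$. Equality makes $\kappa$ a critical value of the $C^1$ function $\mathcal K$, and these values form a null set by Sard's theorem. Thus $1-\kappa\Lambda(\theta)>0$ almost everywhere.

Restrict (C4) to the set where $1-\kappa\Lambda(\theta)\ge\beta>0$. Outside a subset of vanishing measure, $1-\kappa\Lambda_N\ge\beta/2$, so we may divide by it. Take the network limit, then let $\eta\uparrow\varphi_0'$ almost everywhere, and finally let $\beta\downarrow0$. This proves the convergence in (c).

At a catastrophe, $\theta_c$ is an interior minimizer of $\mathcal K$ on $[t_0,\infty)$. By (10), $1-\kappa_c\Lambda(\theta_c)=\kappa_c\Gamma(\theta_c)$. Right-continuity of $\theta$ now gives (11). ∎

## References

[1] R. M. May, Nature **238**, 413 (1972).

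[2] M. Scheffer *et al.*, Nature **461**, 53 (2009).

[3] N. Masuda, *A theory of spatial early warning signals for tipping points on complex networks*, arXiv:2608.15476.

[4] B. Barzel and A.-L. Barabási, Nat. Phys. **9**, 673 (2013).

[5] C. Meena *et al.*, Nat. Phys. **19**, 1033 (2023).

[6] S. Dawn, S. Ghosh, C. Meena, T. Rogers and C. Hens, *Origins of instability in dynamical systems on undirected networks*, arXiv:2512.09765.

[7] P. Kundu, N. G. MacLaren, H. Kori and N. Masuda, *Mean-field theory for double-well systems on degree-heterogeneous networks*, arXiv:2205.11592.

[8] N. G. MacLaren, P. Kundu and N. Masuda, *Early warnings for multistage transitions in dynamics on networks*, arXiv:2208.08961.

[9] D. S. Fisher, Phys. Rev. B **31**, 1396 (1985).

[10] A. A. Middleton and D. S. Fisher, Phys. Rev. B **47**, 3530 (1993).

[11] X. Cao, S. Bouzat, A. B. Kolton and A. Rosso, *Localization of soft modes at the depinning transition*, arXiv:1705.10289.

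[12] K. Dahmen and J. P. Sethna, Phys. Rev. B **53**, 14872 (1996).

[13] T. Bar, A. Banerjee, B. Casals, G. Catalan and J. Rodríguez Viejo, *Disorder-aided early warning signals: predicting catastrophic shifts in athermal systems*, arXiv:2509.01601.

[14] A. J. Hoffman and H. W. Wielandt, Duke Math. J. **20**, 37 (1953).

[15] S. Chatterjee and A. Dembo, Adv. Math. **299**, 396 (2016).

[16] A. Basak and S. Mukherjee, Probab. Theory Relat. Fields **168**, 557 (2017).

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).
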